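# A Polynomial-Time 2-Approximation for the k-Multicut Problem on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-multicut problem on trees, we are given a tree with non-negative edge costs and a list of vertex pairs, and we seek a cheapest set of edges that separates at least $k$ of the pairs. Golovin, Nagarajan and Singh, and independently Levin and Segev, gave an $(\frac83+\epsilon)$-approximation. Mestre improved the ratio to $2+\epsilon$, and reached 2 in quasi-polynomial time.

We give a deterministic 2-approximation that runs in polynomial time. More precisely, for every fixed $q$ we obtain the ratio $\max\{1,\,2-q/\min\{k,n\}\}$ on $n$-vertex trees, even when the pairs carry non-negative integer profits. The exponent in the running time is a large constant that depends on $q$. Under the Unique Games Conjecture, achieving any constant ratio below 2 is NP-hard.

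## 1 Introduction

Multicut on trees asks for a cheapest set of edges that separates every pair in a given list. On a star this is the vertex cover problem. Garg, Vazirani and Yannakakis [3] showed that the factor 2 known for vertex cover can be achieved on all trees.

In the partial version, some pairs may be left connected. An instance of *$k$-multicut on trees* consists of an $n$-vertex tree $T=(V,E)$ with non-negative rational costs $c_e$, pairs $(s_i,t_i)$ with non-negative integer profits $p_i$, and an integer target $k\ge1$. A set of edges is feasible if the pairs it separates have total profit at least $k$. The standard problem has $p_i=1$ for all $i$. We assume that a feasible set exists, and write $OPT$ for the least cost of one.

Partial vertex cover has a polynomial-time 2-approximation [2]. On general trees, the best polynomial-time ratio we know of is Mestre's $2+\epsilon$ [9]. This paper removes the $\epsilon$.

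### 1.1 Our Results and Techniques.

**THEOREM 1.1.** *For every fixed integer $q\ge1$, there is a deterministic polynomial-time algorithm for $k$-multicut on trees that returns a feasible solution of cost at most*
$$\max\Big\{1,\;2-\frac{q}{\min\{k,n\}}\Big\}\cdot OPT.$$
*In particular, the problem has a polynomial-time 2-approximation.*

Root the tree arbitrarily. Two edges are *incomparable* if no root-to-leaf path contains both, and an *antichain* is a set of pairwise incomparable edges. Theorem 1.1 follows from the next theorem by scaling the costs, as shown in the appendix.

**THEOREM 1.2.** *Fix a power of two $M\ge32$, and suppose that the costs are positive integers with sum $C$. There is a deterministic algorithm, with running time polynomial in $C$ and the input size, that returns a feasible set $R$ such that*
$$c(R)\le 2c(F)-c(Y)$$
*for every feasible set $F$ and every $Y\subseteq F$ that contains no antichain of more than $M$ edges.*

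Earlier algorithms lose a factor 2 by replacing each pair with one of the two vertical halves of its path. They then incur an additive error in meeting the target. An edge of the optimum that has been guessed is paid for once instead of twice, and this saving can offset the error. However, Mestre's bound on the error is not a constant multiple of the largest edge cost, so a constant number of guesses does not cover it.

We work bottom-up and analyze the *saving* that the algorithm has already made in each subtree, measured against twice the cost of a comparison solution. If the saving is large relative to the edge above the subtree, we can afford to cut that edge and use a stored solution. If it is small, the comparison solution has few expensive edges on each vertical path of the subtree, and rounding loses little. A linear program chooses between these two alternatives (Section 3.1).

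Rounding the program leaves the choice unresolved in a few subtrees. For these we store convex sets of (cost, profit) points that can be attained up to a small additive error. The errors form a geometric series (Section 3.2), and a constant number of guesses pays for its sum (Section 4).

### 1.2 Related Work.

Golovin, Nagarajan and Singh [4] and Levin and Segev [8] obtained the ratio $\frac83+\epsilon$. Könemann, Parekh and Segev [7] extended their Lagrangian approach to general partial covering problems. The closest work to ours is that of Mestre [9]. For partial covering with a totally balanced matrix, he bounded the integer optimum by $(1+3^{1-h})LP+h\,c_{\max}$ for every integer $h\ge1$, and showed that this trade-off is nearly tight. This gave the ratio $2+\epsilon$ for $k$-multicut on trees, and the ratio 2 in quasi-polynomial time.

Khot and Regev [6] proved that, under the Unique Games Conjecture, vertex cover is NP-hard to approximate within any constant below 2. A recent preprint [10] announces this hardness unconditionally. Either statement carries over to our problem through stars. Our proofs use neither.

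Several of our ingredients are borrowed. Choosing the fractionally longer half of each path comes from [4, 8]. Offsetting rounding error against guessed edges is standard in partial covering [2, 9], and so is rounding by a random shift in cut problems. Lemma 2.1 merges two solutions along a tree, in the spirit of [9]. Its proof uses the gasoline argument that Berger, Bonifaci, Grandoni and Schäfer [1] applied to budgeted matching.

## 2 Meeting the Target in Non-crossing Instances

A path in a rooted tree is *vertical* if one of its ends is an ancestor of the other. Following [4], an instance is *non-crossing* if every pair is joined by a vertical path. An *$L$-spine* is the union of the edge sets of at most $L$ paths that start at the root. It may be empty.

A *lottery* is an explicitly given distribution on finitely many outcomes, each having a price and a profit.

**FACT 2.1.** *Given $m$ lotteries, we can change their probabilities in polynomial time, without enlarging their supports, so that:*

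1. *the total expected price does not increase, and the total expected profit is unchanged;*
2. *at most one lottery has two outcomes, and every other lottery has one.*

*Proof.* Minimize the total expected price subject to the $m$ normalization equations and one equation for the profit. A basic optimal solution has at most $m+1$ positive variables, and each lottery has at least one. ∎

In the next lemma, $p(R)$ is the total profit of the pairs separated by $R$.

**LEMMA 2.1.** *Consider a non-crossing instance with an $L$-spine $S$, and an explicitly given random edge set $R$. Suppose that every outcome of $R$ uses only edges of cost at most $G$, and spends at most $D$ on each vertical path that has no edge in $S$. Then we can find in polynomial time an edge set of profit at least $\mathbb E\,p(R)$ and cost at most*
$$\mathbb E\,c(R)+4D+(2L+3)G.$$

*Proof.* By Fact 2.1, we may assume that $R=A$ with probability $1-\mu$ and $R=B$ with probability $\mu$. If $p(A)=p(B)$, we return the cheaper set. So assume that $p(A)<p(B)$.

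Contract all edges outside $A\cup B$, and discard the pairs whose paths become empty. Now every edge costs at most $G$, the surviving edges of $S$ form an $L$-spine, and every vertical path avoiding $S$ costs at most $2D$. List the edges in depth-first preorder, visiting at each vertex the child edges outside $S$ before those in $S$.

**Fences.** Let $U$ be a non-empty prefix of the list, and let $Q$ be the path from the root that ends with the last edge of $U$. The *fence* of $U$ consists of:

* the edges of $Q\setminus S$;
* the lowest edge of $Q\cap S$, if there is one;
* the edges of $S\setminus U$ whose parent edge is in $U$.

The third group is an antichain in $S$, so it has at most $L$ edges. The fence therefore costs at most $2D+(L+1)G$. The empty prefix has an empty fence.

We claim that a vertical path with edges both inside and outside $U$ meets the fence. Such a path contains an edge $f\in U$ followed by a child edge $f'\notin U$. The edges below $f$ follow $f$ consecutively in the list, so $f\in Q$. Suppose that $f$ is not in the fence. Then $f\in S$, and $Q$ continues with a child edge $f''\in S\cap U$ of $f$. Since $f'$ is visited after $f''$, it also lies in $S$. Hence $f'$ belongs to the third group.

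**Choosing an interval.** Assign each pair to the lowest edge of its path. Let $a_e$ and $b_e$ be the total profits of the pairs assigned to $e$ that are separated by $A$ and by $B$, respectively. Put
$$\Delta p(e)=b_e-a_e,\qquad \Delta c(e)=c_e(\mathbf 1_{e\in B}-\mathbf 1_{e\in A}),\qquad \lambda=\frac{c(B)-c(A)}{p(B)-p(A)}.$$
The numbers $\Delta c(e)-\lambda\Delta p(e)$ sum to zero. Read the list cyclically, starting just after a position where their prefix sum is largest. From this starting point, all their partial sums are non-positive.

In the same order, the partial sums of $\Delta p$ run from $0$ to $p(B)-p(A)$. So there are an initial segment $I$, a next edge $e^*$, and a number $\alpha\in[0,1]$ with
$$\Delta p(I)+\alpha\Delta p(e^*)=\mu\,(p(B)-p(A)).$$
A convex combination of two non-positive partial sums is non-positive. Therefore
$$\Delta c(I)+\alpha\Delta c(e^*)\le\mu\,(c(B)-c(A)).$$

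For suitable prefixes $U\subseteq U'$ of the original list, $I$ is either $U'\setminus U$ or its complement. Return $(A\setminus I)\cup(B\cap I)\cup\{e^*\}$ together with the fences of $U$ and $U'$. Without the fences, this set costs at most $c(A)+\Delta c(I)+\alpha\Delta c(e^*)+G$. This gives the cost bound.

A vertical path that avoids both fences lies entirely inside or entirely outside $I$. Thus a pair assigned to an edge of $I$ is separated whenever $B$ separates it, and any other pair is separated whenever $A$ separates it. Moreover, every pair assigned to $e^*$ is separated. The profit is therefore at least $p(A)+\Delta p(I)+\alpha\Delta p(e^*)=\mathbb E\,p(R)$. ∎

## 3 k-Multicut in Trees

In this section and the next, we work under the assumptions of Theorem 1.2. Set
$$\Lambda=34M,\qquad N=2\Lambda M,\qquad \mathcal G=\{1,2,4,\dots\}\cap[1,4MC].$$

Let $T_v$ be the subtree rooted at $v$. For $F\subseteq E$, let $F_v=F\cap E(T_v)$. Let $p_v(F)$ be the total profit of the pairs that have both ends in $T_v$ and are separated by $F$. In these symbols and in the tables below, an edge $g$ used in place of $v$ stands for its lower endpoint. In particular, $T_g$ does not contain $g$.

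For each vertex $v$, the algorithm computes two kinds of tables.

* A list $\mathcal A_v$ of subsets of $E(T_v)$. For real $j$, let $A_v(j)$ be the least cost of a set $R\in\mathcal A_v$ with $p_v(R)\ge j$, or $\infty$ if there is none.
* For each $G\in\mathcal G$, a convex polygon $K_{v,G}\subseteq\mathbb R_+^2$, possibly degenerate, that contains the origin.

For the analysis, define the *saving* at a vertex $v$ and the *worth* of an edge $g$ by
$$\sigma_v(F)=2c(F_v)-A_v(p_v(F)),\qquad
w_F(g)=\begin{cases}\sigma_g(F)+c_g&\text{if } g\in F,\\ \sigma_g(F)-c_g&\text{if } g\notin F.\end{cases}$$
The worth is the amount saved on $g$ and $T_g$ together if we cut $g$ and use a stored solution below it.

**THEOREM 3.1.** *In time polynomial in $C$ and the input size, we can compute tables that satisfy the following for every vertex $v$, every $F\subseteq E$ and every $G\in\mathcal G$.*

* **(I1)** *$\sigma_v(F)\ge\sum_{g\in X}w_F(g)$ for every antichain $X$ of at most $M$ edges of $T_v$. In particular, $\sigma_v(F)\ge0$.*
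* **(I2)** *If $\sigma_v(F)\le G$, then $(2c(F_v),p_v(F))\in K_{v,G}$.*
* **(I3)** *If $(b,j)\in K_{v,G}$, then $A_v(j)\le b+\Lambda G$.*

We prove this by induction in Section 4. First we record a consequence of (I1) and deduce Theorem 1.2.

**LEMMA 3.1.** *Suppose that (I1) holds at all vertices of $T_v$. If $Y\subseteq F_v$ contains no antichain of more than $M$ edges, then $c(Y)\le\sigma_v(F)$. In particular, $c(F\cap Q)\le\sigma_v(F)$ for every vertical path $Q$ in $T_v$.*

*Proof.* Let $X$ be the set of topmost edges of $Y$. By (I1) and induction on the subtree,
$$\sigma_v(F)\ge\sum_{g\in X}\big(c_g+\sigma_g(F)\big)\ge\sum_{g\in X}\big(c_g+c(Y_g)\big)=c(Y).\qquad∎$$

**Proof of Theorem 1.2:** Let $r$ be the root, and return a set attaining $A_r(k)$. For feasible $F$, Lemma 3.1 gives
$$A_r(k)\le A_r(p_r(F))=2c(F)-\sigma_r(F)\le2c(F)-c(Y).\qquad∎$$

### 3.1 A Linear Program that Uses the Tables.

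An *admissible tree* $H$ is formed from an antichain of edges of $T$, together with the subtrees below them, by identifying the upper endpoints of these edges into a root. It comes with a list of pairs and profits. We require that for every edge $g$ of $H$, the pairs inside $T_g$ are exactly those of the input. For example, $T_v$ with its own pairs is admissible. We write $p_H(F)$ for the profit of $F$ in $H$.

For the rest of Section 3, fix an admissible tree $H$, a $2M$-spine $S$ of $H$, and $G\in\mathcal G$. Put $\tau=G/M$. *We assume that (I1)–(I3) hold at the lower endpoint of every edge of $H$.*

**Gates and zones.** The *scale* $\rho(e)$ of an edge is the least power of two that is at least $c_e$. An edge $g\notin S$ is a *gate* if $\rho(g)\le\tau$ and $\rho(g)<\rho(e)$ for every edge $e\notin S$ strictly above $g$ in $H$. The scales of the gates on a downward path thus strictly decrease.

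The *zone* of a vertex is the lowest gate on its path to the root. If there is no such gate, its zone is a special symbol $\bot$. The zone of an edge is that of its upper endpoint, and the zone of a pair is that of the top vertex of its path. Let $E^g$, $\mathcal P^g$ and $\Gamma^g\subseteq E^g$ be the sets of edges, pairs and gates in zone $g$. Set
$$\rho(\bot)=\tau,\qquad D_\bot=G,\qquad D_g=3\rho(g)\ \text{ for a gate } g.$$

We will use two observations about zones.

* **(Z1)** A vertical path contained in $E^g$ has at most one gate, which can only be its lowest edge.
* **(Z2)** An edge $e\in E^g\setminus S$ that is not a gate has $c_e>\tau$ if $g=\bot$, and $c_e>\rho(g)/2$ otherwise.

The first is immediate. For the second, note that if $g=\bot$, all edges outside $S$ above $e$ have scale greater than $\tau$. As $e$ is not a gate, $\rho(e)\ge2\tau$. If $g$ is a gate, it has the least scale among the edges outside $S$ above $e$, and so $\rho(e)\ge\rho(g)$. In both cases we finish by using $c_e>\rho(e)/2$.

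**Offers.** For a gate $h\in\Gamma^g$, put
$$G_h=4\rho(g),\qquad K^h=K_{h,G_h}.$$
Since $1\le c_h\le\rho(g)\le\tau$, we have $G_h\in\mathcal G$. An integer $\beta\in[0,2C]$ is an *offer* at $h$ if some integer $j\ge0$ satisfies
$$c_h+A_h(j)\le\beta\qquad\text{and}\qquad(\beta+2c_h,\,j)\in K^h.$$
Let $\pi_h(\beta)$ be the largest such $j$. Thus for the price $\beta$ we can cut $h$ and collect profit $\pi_h(\beta)$ inside $T_h$.

**The program.** All variables are non-negative. The variable $o_g$ is the extent to which zone $g$ is left open. The variables $b_g$ and $j_g$ are the budget and the profit of its subtree, weighted by $o_g$. The variable $z_{h,\beta}$ is the extent to which the offer $\beta$ is taken at $h$. Let $P_i$ be the path of pair $i$. For a budget $b\ge0$, we maximize $j_\bot$ subject to $o_\bot=1$, $b_\bot=b$, and the following constraints for every zone $g$:

$$
\begin{array}{lll}
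(1)& o_h+\sum_\beta z_{h,\beta}=o_g & \forall\,h\in\Gamma^g\\[3pt]
(2)& b_g\ \ge\ 2\sum_{e\in E^g}c_ex_e+\sum_{h\in\Gamma^g}\big(b_h+\sum_\beta\beta\,z_{h,\beta}\big)\\[3pt]
(3)& j_g\ \le\ \sum_{i\in\mathcal P^g}p_iy_i+\sum_{h\in\Gamma^g}\big(j_h+\sum_\beta\pi_h(\beta)\,z_{h,\beta}\big)\\[3pt]
(4)& y_i\le o_g,\qquad y_i\le x(P_i) & \forall\,i\in\mathcal P^g\\[3pt]
(5)& x_e=0 & \forall\,e\in E^g\text{ with }c_e>D_g\\[3pt]
(6)& x(Q)\le M\,o_g & \forall\text{ vertical paths }Q\subseteq E^g\setminus S\\[3pt]
(7)& (b_g,j_g)\in o_g\cdot K^g & \text{if }g\ne\bot.
\end{array}
$$

Constraint (7) is linear: it says that $(b_g,j_g)$ is a non-negative combination of the vertices of $K^g$, with weights summing to $o_g$. The program is feasible, since we may leave every zone open and spend nothing. Denote its value by $\Phi(H,S,G,b)$. This value is non-negative, and it is concave and non-decreasing in $b$.

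**LEMMA 3.2.** *Suppose that $F\subseteq E(H)$ satisfies*

* *(a) $c(F\cap Q)\le G$ for every vertical path $Q$ of $H$;*
* *(b) $\sigma_g(F)\le c_g+\tau$ for every edge $g\notin S$ of $H$.*

*Then $\Phi(H,S,G,2c(F))\ge p_H(F)$.*

*Proof.* Declare $\bot$ open, and proceed downwards. A gate $h$ in an open zone is *closed* if $\sigma_h(F)\ge3c_h$, and *open* otherwise. Gates below a closed gate are neither. All variables not assigned below are zero.

We first show that every gate $h$ in an open zone $g$ has $\sigma_h(F)\le G_h$. If $g=\bot$, then (b) gives $\sigma_h(F)\le2\tau$. Otherwise, (I1) for $T_g$ gives
$$\sigma_h(F)\le c_h+w_F(h)\le c_h+\sigma_g(F)<c_h+3c_g\le4\rho(g).$$
By (I2), it follows that $(2c(F_h),p_h(F))\in K^h$.

For an open gate $h$, set $o_h=1$ and $(b_h,j_h)=(2c(F_h),p_h(F))$. This satisfies (7). For a closed gate $h$, put $\beta=2c(F_h)-2c_h$. Then
$$c_h+A_h(p_h(F))=c_h+2c(F_h)-\sigma_h(F)\le\beta.$$
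So $\beta$ is an offer with $\pi_h(\beta)\ge p_h(F)$, and we set $z_{h,\beta}=1$. Constraint (1) now holds.

In the open zones, set $x_e=1$ if $e$ belongs to $F$ or is a closed gate, and set $y_i=1$ if $F$ separates pair $i$. Finally, set $j_\bot=p_H(F)$.

It remains to check (2)–(6) in an open zone $g$. A closed gate $h$ contributes $2c_h+\beta=2c(F_h)$ to the right side of (2), so (2) holds. Every pair in the subtree of $g$ (in all of $H$, if $g=\bot$) lies either in $\mathcal P^g$ or inside $T_h$ for exactly one $h\in\Gamma^g$. This gives (3).

For (4), suppose that $y_i=1$. Walk from the top of $P_i$ down to an edge of $F\cap P_i$. Either that edge is in an open zone, or the walk passes through a closed gate. In both cases $x(P_i)\ge1$.

The set $F$ spends at most $D_g$ on each vertical path in $E^g$. For $g=\bot$ this is (a). For an open gate it follows from Lemma 3.1 and $\sigma_g(F)<3c_g$. A closed gate in the zone costs at most $\rho(g)\le D_g$, so (5) holds.

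Finally, let $Q\subseteq E^g\setminus S$ be a vertical path. By (Z2), the number of edges of $F\cap Q$ that are not gates is less than $M$ if $g=\bot$, and less than $6$ otherwise. By (Z1), $Q$ has at most one gate. This proves (6). ∎

### 3.2 Rounding the Linear Program.

**LEMMA 3.3.** *Given an integer budget $b\ge0$, we can compute in time polynomial in $C$ and the input size a set $R\subseteq E(H)$ with*
$$p_H(R)\ge\Phi(H,S,G,b)\qquad\text{and}\qquad c(R)\le b+(\Lambda-1)G.$$

*Proof.* Take an optimal solution of the program. For each zone $g$ with $o_g>0$, let
$$\hat c_g=\frac2{o_g}\sum_{e\in E^g}c_ex_e,\qquad \hat p_g=\frac1{o_g}\sum_{i\in\mathcal P^g}p_iy_i.$$
By (1), each gate $h\in\Gamma^g$ defines a lottery with the following outcomes.

* The outcome "open" has probability $o_h/o_g$, price $b_h/o_h$ and profit $j_h/o_h$.
* The outcome "offer $\beta$" has probability $z_{h,\beta}/o_g$, price $\beta$ and profit $\pi_h(\beta)$.

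Outcomes of probability zero are omitted. Constraints (2) and (3) now read
$$\hat c_g+\sum_{h\in\Gamma^g}\mathbb E[\text{price at }h]\le\frac{b_g}{o_g},\qquad
\hat p_g+\sum_{h\in\Gamma^g}\mathbb E[\text{profit at }h]\ge\frac{j_g}{o_g}.\tag{8}$$

**Stage 1: deciding the gates.** Declare $\bot$ open. The first round treats the gates of $\Gamma^\bot$, and has parameter $t=\tau$. Then, for $t=\tau,\tau/2,\dots,1$ in turn, one round treats the union of the sets $\Gamma^g$ over all open gates $g$ of scale $t$. A gate of scale $t$ lies in zone $\bot$ or in a zone of larger scale, so these open gates are known when the round starts. If $\tau<1$, there are no gates and this stage is empty.

In each round, apply Fact 2.1 jointly to the lotteries of the gates being treated. Then handle each such gate $h$ as follows.

1. If its only remaining outcome is "open", declare $h$ open.
2. If its only remaining outcome is an offer $\beta$, declare $h$ closed. Buy $h$ and a set attaining $A_h(\pi_h(\beta))$. This costs at most $\beta$.
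3. If two outcomes remain, let $\bar\beta$ and $\bar\jmath$ be the new expected price and profit. Declare $h$ closed, and buy $h$ and a set attaining $A_h(\bar\jmath)$.

Case 3 occurs at most once per round. To bound its cost, note that the (price, profit) point of "open" lies in $K^h$ by (7). The point of an offer lies in $K^h$ after its price is raised by $2c_h$. By convexity, $(\beta',\bar\jmath)\in K^h$ for some $\beta'\le\bar\beta+2c_h$. In a round with parameter $t$ we have $c_h\le t$ and $G_h=4t$. So by (I3), the purchase is possible and costs at most
$$c_h+\beta'+\Lambda G_h\le\bar\beta+(3+4\Lambda)t.$$
The parameters of all rounds sum to at most $3\tau$. Since $M\ge32$, the total excess from case 3 is at most
$$3\tau(3+4\Lambda)=\frac{9+12\Lambda}{M}\,G\le\frac{\Lambda G}2.$$

To account for the whole stage, start with the price $b$ and the profit $j_\bot$ of zone $\bot$. When the gates in an open zone $g$ are treated, replace the price and profit of $g$ by the left sides of (8). Neither this replacement nor Fact 2.1 increases the total price or decreases the total profit. Hence the set $R_1$ of all edges bought in this stage satisfies
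$$c(R_1)+\sum_{g\text{ open}}\hat c_g\le b+\frac{\Lambda G}2,\qquad
\sum_{h\text{ closed}}p_h(R_1)+\sum_{g\text{ open}}\hat p_g\ge j_\bot.\tag{9}$$

**Stage 2: rounding the open zones.** Let $H^\circ$ be $H$ with the closed gates and their subtrees removed. It contains $S$. Give each edge $e$ of $H^\circ$, lying in zone $g$, the length $x'_e=2x_e/o_g$.

Consider a pair $i$ in an open zone $g$. If $P_i$ contains a closed gate, then $R_1$ separates the pair and collects $p_i\ge p_iy_i/o_g$. Otherwise $P_i$ lies in $H^\circ$. Split it at its top vertex, and let $P'_i$ be a half with $x(P'_i)\ge x(P_i)/2$. By (1), the values $o$ do not increase downwards. Together with (4), this gives
$$\min\{1,x'(P'_i)\}\ge y_i/o_g.\tag{10}$$
The paths $P'_i$, with profits $p_i$, form a non-crossing instance on $H^\circ$.

Let $d(u)$ be the $x'$-distance from the root to $u$. For $\theta$ uniform in $[0,1)$, let $R_\theta$ contain each edge from a parent $u$ to a child $u'$ for which the interval $(d(u),d(u')]$ meets $\theta+\mathbb Z$. This random set has $O(n)$ outcomes, and it meets each vertical path $Q$ with probability $\min\{1,x'(Q)\}$. Its expected cost is thus at most $\sum_{g\text{ open}}\hat c_g$. By (10), its expected profit in the non-crossing instance, plus the profit collected by $R_1$ from pairs in open zones, is at least $\sum_{g\text{ open}}\hat p_g$.

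By (5), an edge of $R_\theta$ in zone $g$ costs at most $D_g\le G$. By (6), a vertical path avoiding $S$ has length at most $2M$ within each zone, so it contains at most $2M$ edges of $R_\theta$ from that zone. The zones other than $\bot$ that it visits have distinct scales. Hence $R_\theta$ spends at most
$$2M\big(G+3(\tau+\tau/2+\cdots)\big)=2MG+12G\le3MG$$
on such a path.

Apply Lemma 2.1 with $D=3MG$ and $L=2M$ to obtain a set $R_2$, and return $R_1\cup R_2$. Pairs in open zones do not lie inside the subtrees of closed gates, so by (9) the profit is at least $j_\bot$. The cost is at most
$$b+\frac{\Lambda G}2+(16M+3)G=b+(33M+3)G\le b+(\Lambda-1)G.\qquad∎$$

We write $\mathrm{Round}(H,S,G,b)$ for the set produced by Lemma 3.3.

## 4 Computing the Tables

Let $X$ be an antichain in $T_v$. Define $H_X$ by deleting from $T_v$ the edges of $X$ and the subtrees below them, and contracting every edge that lies strictly above an edge of $X$. Keep the pairs of $T_v$ for which neither end was deleted. Then $H_X$ is admissible, and its edges are the edges of $T_v$ that are incomparable with every edge of $X$.

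The algorithm processes the vertices from the leaves upwards. The work at one vertex is given in Figure 1.

---

**Input:** A vertex $v$, and the tables of all its proper descendants.

1. For every $G\in\mathcal G$, every $2M$-spine $S$ of $T_v$ and every $b\in\{0,\dots,2C\}$, add $\mathrm{Round}(T_v,S,G,b)$ to $\mathcal A_v$.
2. For every antichain $X$ of at most $M+N$ edges of $T_v$, add to $\mathcal A_v$ all sets of the form
$$X\cup\bigcup_{g\in X}R^g\cup R.$$
Here $R^g\in\mathcal A_g$, and $R$ is either empty or $\mathrm{Round}(H_X,\emptyset,G,b)$ for some $G\in\mathcal G$ and $b\in\{0,\dots,2C\}$.
3. For each cost, keep only one most profitable set of that cost in $\mathcal A_v$.
4. For every $G\in\mathcal G$ and $b\in\{0,\dots,2C\}$, compute
$$J_G(b)=\max_{S}\ \min_{S'}\ \big\lfloor\Phi(T_v,S\cup S',G,b)\big\rfloor,$$
where $S$ and $S'$ range over the $M$-spines of $T_v$. Let $K_{v,G}$ be the convex hull of the points $(b,0)$ and $(b,J_G(b))$ for $b=0,\dots,2C$.

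**Output:** The list $\mathcal A_v$ and the polygons $K_{v,G}$.

Figure 1: Computing the tables at a vertex

---

**Proof of Theorem 3.1:** Step 3 does not change the function $A_v$, and it leaves at most $C+1$ sets. By Lemma 3.3, $J_G(b)$ is at most the total profit, so the polygons have integer vertices of polynomial bit length. Every linear program therefore has size polynomial in $C$ and the input size. Since $M$ and $N$ are constants, the enumerations are polynomial as well.

Assume that (I1)–(I3) hold at all proper descendants of $v$. This is vacuous at a leaf. The next three claims establish them at $v$. We write $w_F(X)$ for $\sum_{g\in X}w_F(g)$.

**CLAIM 1.** *(I1) holds at $v$.*

*Proof.* Fix $F$ and an antichain $X_0$ of at most $M$ edges of $T_v$. Call an edge of $T_v$ *exposed* if no edge of $F_v$ lies strictly above it.

Each member of $X_0$ that is not exposed lies below a unique exposed edge $e\in F_v$. For each such $e$, replace all members of $X_0$ below $e$ by $e$ itself. By (I1) for $T_e$, the replaced edges have total worth at most $\sigma_e(F)\le w_F(e)$. We obtain an antichain $X_1$ of at most $M$ exposed edges with $w_F(X_1)\ge w_F(X_0)$.

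Next, extend $X_1$ greedily. In each step, add an edge of maximum worth among the exposed edges that are incomparable with all edges chosen so far. Stop after $N$ steps, or earlier if no such edge has positive worth. Let $X$ be the resulting antichain, and put $F'=F\cap E(H_X)$. All edges of $X$ are exposed, so no edge of $F$ is contracted in forming $H_X$.

For $g\in X$, let $R^g\in\mathcal A_g$ attain $A_g(p_g(F))$. Suppose that $R\subseteq E(H_X)$ has $p_{H_X}(R)\ge p_{H_X}(F')$, and put $W=X\cup\bigcup_gR^g\cup R$. Every pair of $T_v$ is separated by $X$, lies inside some $T_g$ with $g\in X$, or belongs to $H_X$. Therefore $p_v(W)\ge p_v(F)$. By the definition of worth,
$$c_g+c(R^g)=2c(F\cap\{g\})+2c(F_g)-w_F(g)\qquad(g\in X).$$
Summing over $X$ gives
$$c(W)=2c(F_v)-w_F(X)+\big(c(R)-2c(F')\big).\tag{11}$$
It remains to find such an $R$ in step 2 for which $c(W)\le2c(F_v)-w_F(X_1)$.

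Suppose first that the greedy process stopped early. Then $F'=\emptyset$, because a topmost edge $e$ of $F'$ would be exposed and would have worth at least $c_e>0$. In this case $R=\emptyset$ suffices.

Otherwise, let $\nu$ be the worth of the last edge added. It is an integer between $1$ and $2C$. The set of candidates only shrinks during the process. So $w_F(X)\ge w_F(X_1)+N\nu$, and every exposed edge of $H_X$ has worth at most $\nu$. Let $G$ be the least power of two with $G\ge M\nu$. Then $G<2M\nu$, $G\in\mathcal G$ and $\tau=G/M\ge\nu$.

We check the hypotheses of Lemma 3.2 for $F'$ in $H_X$, with the empty spine. Note that $F$ and $F'$ give the same savings and worths on the edges of $H_X$.

For (a), extend a vertical path $Q$ up to the root. If it meets $F'$, let $e$ be its topmost edge in $F'$. This edge is exposed, so Lemma 3.1 gives
$$c(F'\cap Q)\le c_e+\sigma_e(F)=w_F(e)\le\nu\le G.$$
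For (b), an exposed edge $g$ has $\sigma_g(F)-c_g\le w_F(g)\le\nu$. Any other edge $g$ of $H_X$ lies below an exposed edge $e\in F'$. Then (I1) for $T_e$ gives
$$\sigma_g(F)-c_g\le w_F(g)\le\sigma_e(F)\le w_F(e)\le\nu.$$

By Lemmas 3.2 and 3.3, the set $R=\mathrm{Round}(H_X,\emptyset,G,2c(F'))$ has profit at least $p_{H_X}(F')$, and
$$c(R)-2c(F')\le\Lambda G\le2\Lambda M\nu=N\nu.$$
By (11), $c(W)\le2c(F_v)-w_F(X_1)$. In both cases we conclude that $\sigma_v(F)\ge w_F(X_1)\ge w_F(X_0)$. ∎

**CLAIM 2.** *(I2) holds at $v$.*

*Proof.* Suppose that $\sigma_v(F)\le G$, and put $\tau=G/M$. Let $S$ consist of the edges $g$ of $T_v$ with $\sigma_g(F)>c_g+\tau$, together with all edges of $T_v$ above them. The lowest edges of $S$ form an antichain, and each has worth greater than $\tau$. If there were at least $M$ of them, Claim 1 would give $\sigma_v(F)>M\tau=G$. Hence $S$ is an $M$-spine.

Let $S'$ be any $M$-spine. With the spine $S\cup S'$, the set $F_v$ satisfies hypothesis (b) of Lemma 3.2 by the choice of $S$. It satisfies (a) by Claim 1 and Lemma 3.1. Thus
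$$\Phi(T_v,S\cup S',G,2c(F_v))\ge p_v(F)$$
for every $S'$. Since $p_v(F)$ is an integer, $J_G(2c(F_v))\ge p_v(F)$, and the claim follows. ∎

**CLAIM 3.** *(I3) holds at $v$.*

*Proof.* Let $(b,j)\in K_{v,G}$. This point lies on or below the upper boundary of the polygon. So there are $b_1,b_2\in\{0,\dots,2C\}$ and $\mu\in[0,1]$ with
$$b=\mu b_1+(1-\mu)b_2,\qquad j\le\mu J_G(b_1)+(1-\mu)J_G(b_2).$$
Let $S_1$ and $S_2$ attain the maxima that define $J_G(b_1)$ and $J_G(b_2)$, and put $S=S_1\cup S_2$. Because of the inner minimum in step 4, this one spine serves both budgets:
$$\Phi(T_v,S,G,b_1)\ge J_G(b_1),\qquad \Phi(T_v,S,G,b_2)\ge J_G(b_2).$$
By concavity and monotonicity, $\Phi(T_v,S,G,\lceil b\rceil)\ge j$. By Lemma 3.3, step 1 adds a set of profit at least $j$ and cost at most $\lceil b\rceil+(\Lambda-1)G\le b+\Lambda G$. ∎

This completes the induction and proves Theorem 3.1. ∎

## 5 Conclusions and Open Problems

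We have shown that $k$-multicut on trees has a polynomial-time 2-approximation, as multicut on trees and partial vertex cover do. The algorithm enumerates $\Theta(M^2)$ edges at each vertex and is far from practical. A 2-approximation with a small exponent would be of interest.

Our ratio is below 2 only by $q/\min\{k,n\}$. For vertex cover, Karakostas [5] obtained $2-\Omega(1/\sqrt{\log n})$. We leave open whether that ratio can be achieved for $k$-multicut on trees.

## References

[1] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128:355–372, 2011.

[2] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *J. Algorithms*, 53(1):55–84, 2004.

[3] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18:3–20, 1997.

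[4] D. Golovin, V. Nagarajan, and M. Singh. Approximating the k-multicut problem. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2006.

[5] G. Karakostas. A better approximation ratio for the vertex cover problem. *Electronic Colloquium on Computational Complexity*, TR04-084, 2004.

[6] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. Syst. Sci.*, 74(3):335–349, 2008.

[7] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Proc. European Symposium on Algorithms*, pages 468–479, 2006.

[8] A. Levin and D. Segev. Partial multicuts in trees. *Proc. Workshop on Approximation and Online Algorithms*, 2005.

[9] J. Mestre. Lagrangian relaxation and partial cover. *Proc. Symposium on Theoretical Aspects of Computer Science*, pages 539–550, 2008. Full version: arXiv:0712.3936.

[10] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

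## A Proofs

### A.1 Proof of Theorem 1.1

Fix a power of two $M\ge\max\{32,2q\}$, and let $F^*$ be an inclusion-minimal optimal solution. Each edge of $F^*$ is the only edge of $F^*$ on the path of some pair of positive profit. Deleting one edge from $F^*$ therefore leaves profit at least $|F^*|-1$. By minimality, this profit is at most $k-1$. Thus $|F^*|\le\min\{k,n\}$.

The algorithm returns the cheapest feasible set among several candidates. It first tries the set of all zero-cost edges and every set of at most $M$ edges. This finds an optimal solution if $OPT=0$ or $|F^*|\le M$, so assume that neither holds.

The algorithm then tries each positive edge cost as a guess for $c^*=\max_{e\in F^*}c_e$. It contracts all more expensive edges, and discards the guess if the instance becomes infeasible. With $u=c^*/(4n)$, it gives each remaining edge the cost
$$c'_e=\lfloor c_e/u\rfloor+1\in\{1,\dots,4n+1\},$$
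so that $c_e\le uc'_e\le c_e+u$. The new costs sum to $O(n^2)$. Hence the algorithm of Theorem 1.2 runs on this instance in polynomial time, and its output $R$ is the candidate for this guess.

Consider the correct guess, and let $Y$ consist of the $M$ most expensive edges of $F^*$. Then $c(Y)\ge c^*$, and Theorem 1.2 gives
$$c(R)\le u\big(2c'(F^*)-c'(Y)\big)\le2\,OPT+2nu-c(Y)\le2\,OPT-\frac{c(Y)}2.$$
Finally,
$$c(Y)\ge\frac{M}{|F^*|}\,OPT\ge\frac{2q}{\min\{k,n\}}\,OPT,$$
which gives the claimed ratio. ∎
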